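# A Short Proof of Rare Probability Concentration under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the total probability of the symbols that appear exactly $r$ times in an independent sample from a discrete distribution. Ohannessian and Dahleh (2012) proved that this quantity concentrates multiplicatively, at an exponential rate, when the distribution has a regularly varying heavy tail. We give a short, self-contained proof of their theorem at full strength. We first decouple the symbol counts by using the Cauchy-Schwarz inequality once per observation. This gives one deviation bound for every $r$ and both tails, which also contains their additive theorem. We then obtain the multiplicative theorem by counting the symbols in a single dyadic interval. The argument uses no negative association, Poissonization, or occupancy asymptotics. It needs only a one-sided growth condition on the tail, under which it also proves the strong consistency of the Good-Turing estimator.

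**Keywords:** Rare events, Good-Turing, concentration, decoupling, regular variation

## 1. Introduction

The probability of a rarely observed event is small, so a useful estimate of it must have small relative error. Heavy tails are known to make such estimates possible. How much machinery does it take to see why?

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mathbb P=(p_1,p_2,\dots)$ on the positive integers, and let $C_{n,j}$ be the number of draws equal to $j$. The *rare probabilities* and the *occupancy numbers* are

$$M_{n,r}:=\sum_j p_j\mathbf 1\{C_{n,j}=r\},\qquad K_{n,r}:=\sum_j\mathbf 1\{C_{n,j}=r\}.$$

The quantity $M_{n,0}$ is the missing mass, and $K_n:=\sum_{r\ge1}K_{n,r}$ counts the distinct symbols observed. The *Good-Turing estimator* of $M_{n,r}$, from Good (1953), is $G_{n,r}:=(r+1)K_{n,r+1}/n$.

The main theorem of Ohannessian and Dahleh (2012), their Theorem 6, states that under regular variation $M_{n,r}/\mathbf E[M_{n,r}]$ concentrates exponentially around one. Their consistency results rest on it. Their Theorem 5 is an additive counterpart for arbitrary distributions, which extends the missing mass bound of McAllester and Ortiz (2003). The proof of the main theorem has four ingredients:

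1. The counts are negatively associated (Dubhashi and Ranjan (1998)), so sums of monotone functions of them can be compared with independent sums.
2. Since $\mathbf 1\{C_{n,j}=r\}$ is not monotone in the count for $r\ge 1$, $M_{n,r}$ is written as a difference of two cumulative masses, which are controlled separately.
3. The independent sums are bounded through their Gibbs variances, with a different argument for each tail.
4. These variances and the mean are evaluated with the occupancy asymptotics of Karlin (1967), as presented by Gnedin et al. (2007).

Later work on the missing mass has simplified the third ingredient. Berend and Kontorovich (2013) use the Kearns-Saul inequality, Ben-Hamou et al. (2017) use Bennett-type estimates, and Skorski (2020) shows that an elementary Bernstein argument suffices. The simplest earlier route that we know to the full theorem is to adapt these last estimates to general $r$, which leaves the other three ingredients in place. Indeed, Ben-Hamou et al. reuse the cumulative decomposition for $K_{n,r}$, and Favaro and Naulet (2023) point to such decompositions as a cost of working without Poissonization.

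We keep the elementary Bernstein estimate and remove the other three ingredients. The first two are replaced by the inequality

$$\mathbf E\Big[\prod_j f_j(C_{n,j})\Big]\le\prod_j\mathbf E\big[f_j(C_{n,j})^2\big]^{1/2},\tag{1}$$

which holds for positive functions, monotone or not, and which we prove in a few lines. The fourth becomes unnecessary once we compare the variance term directly with the mean.

Inequality (1) belongs to a known family of Brascamp-Lieb inequalities. Carlen et al. (2006) proved its analogue for random permutations, and Barthe et al. (2011) treat related discrete models by semigroup methods. We therefore claim no priority for the inequality itself. Our contribution is its direct proof and the short path from it to the theorem.

The paper proceeds as follows. Section 2 isolates the property of heavy tails that we need. Section 3 gives the concentration theorems, Section 4 derives consistency, and Section 5 summarizes. Appendix A proves (1) and the resulting tail bound, and Appendix B contains the remaining proofs, by section. Statements 5 to 8 are numbered like their counterparts in Ohannessian and Dahleh (2012). No proof relies on a cited result.

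### Notation

We write $f\sim g$ when $f/g\to1$, and $\sim_{\rm a.s.}$ when this holds almost surely. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $0^0=1$. For integers $n\ge1$ and $r\ge0$, we abbreviate

$$m:=\frac n{r+1},\qquad \mu:=m\,\mathbf E[M_{n,r}].$$

## 2. Heavy-Tailed Distributions and Dyadic Growth

We describe the tail of $\mathbb P$ by the counting function

$$N(t):=\#\{j:p_j\ge1/t\},\qquad t>0.$$

It is non-decreasing, and $N(t)\le t$ because the $p_j$ sum to one. The following definition is due to Karlin (1967).

**Definition 1 (Regular Variation)** *The distribution $\mathbb P$ is* regularly varying *with index $\alpha\in(0,1)$ if $N(t)\sim t^\alpha\ell(t)$ as $t\to\infty$, where $\ell(\lambda t)/\ell(t)\to1$ for every $\lambda>0$.*

Our concentration argument uses only a weaker property, a form of what Bingham et al. (1987) call positive increase.

**Definition 2 (Dyadic Growth)** *The distribution $\mathbb P$ has* dyadic growth *with margin $\kappa\in(0,1]$ if $N(2t)\ge(1+\kappa)N(t)$ for all large $t$.*

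**Lemma 3** *Regular variation with index $\alpha$ implies dyadic growth with margin $\alpha/2$. Dyadic growth implies that $N(t)\ge t^\gamma$ for some $\gamma>0$ and all large $t$.*

Dyadic growth supplies many symbols of probability close to $1/m$, and each has a fair chance of appearing exactly $r$ times. This gives a lower bound on the mean. Decrouez et al. (2018) study such finite-sample bounds systematically, but a crude one is enough here.

**Lemma 4** *For any $\mathbb P$, if $m\ge2$ then $\mu\ge8^{-(r+1)}\big(N(2m)-N(m)\big)$.*

## 3. Concentration of the Rare Probabilities

### 3.1. Additive Concentration for Arbitrary Distributions

We begin with a bound that holds for every distribution and adapts to its tail.

**Theorem 5** *For any $\mathbb P$, all $n\ge1$, $r\ge0$ and $u>0$,*

$$\mathbb P\big\{|mM_{n,r}-\mu|>u\big\}\le2\exp\left(-\frac{u^2}{8\,(\mu+3N(m)+u)}\right).\tag{2}$$

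*In particular, for all $\epsilon>0$,*

$$\mathbb P\big\{|M_{n,r}-\mathbf E[M_{n,r}]|>\epsilon\big\}\le2\exp\left(-\frac{n\epsilon^2}{40(r+1)}\right).\tag{3}$$

**Proof sketch** By (1), Bernstein's argument applies to $mM_{n,r}$ as if its terms were independent, up to constants. A symbol with $p_j<1/m$ adds to the variance term at most twice what it adds to $\mu$. Each of the other $N(m)$ symbols adds at most $6$. ■

Inequality (3) is the additive theorem of Ohannessian and Dahleh, without restrictions on $n$ or $\epsilon$. Its constant decays like $1/r$, whereas the constant in their proof decays exponentially in $r$.

### 3.2. Multiplicative Concentration and Strong Laws

We can now state the main theorem.

**Theorem 6** *Let $\mathbb P$ be regularly varying with index $\alpha\in(0,1)$. For every $r\ge0$ there exist $b_r>0$, depending only on $r$ and $\alpha$, and $n_r<\infty$, such that for all $n>n_r$ and all $\delta>0$,*

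$$\mathbb P\left\{\left|\frac{M_{n,r}}{\mathbf E[M_{n,r}]}-1\right|>\delta\right\}\le2\exp\big(-b_r\,(\delta\wedge\delta^2)\,n^\alpha\ell(n)\big).\tag{4}$$

*If $\mathbb P$ only has dyadic growth with margin $\kappa$, the same holds with $N(m)$ in place of $n^\alpha\ell(n)$, and with $b_r$ depending only on $r$ and $\kappa$.*

**Proof sketch** By Lemma 4, $N(m)$ is at most a constant multiple of $\mu$. Set $u=\delta\mu$ in (2). ■

The original statement is the bound $a_r\exp(-b_r\delta^2n^\alpha\ell(n))$ for $n>n_r$ and $0<\delta<\delta_r$, with $a_r$ absolute. This is (4) with $a_r=2$ and $\delta_r=1$. Any larger $\delta_r$ is also allowed, after dividing $b_r$ by it.

These bounds are summable in $n$, which gives the strong law.

**Proposition 7** *If $\mathbb P$ has dyadic growth, and in particular if it is regularly varying, then $M_{n,r}\sim_{\rm a.s.}\mathbf E[M_{n,r}]$ for every $r\ge0$.*

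## 4. Consistent Estimation

### 4.1. The Good-Turing Estimator

Inequality (1) applies equally to the occupancy numbers, so we need not import their strong laws.

**Proposition 8** *If $\mathbb P$ has dyadic growth, and in particular if it is regularly varying, then $G_{n,r}\sim_{\rm a.s.}M_{n,r}$ for every $r\ge0$.*

For $r=0$ and convergence in probability, weaker sufficient conditions are known. See Ben-Hamou et al. (2017) and Mossel and Ohannessian (2015).

### 4.2. Estimators Based on the Index

Ohannessian and Dahleh also construct two families of estimators from an estimate of $\alpha$. Their consistency depends on the exact constants in Karlin's asymptotics. None of the results above uses these constants, but we include their classical derivation for completeness.

**Proposition 9** *If $\mathbb P$ is regularly varying with index $\alpha\in(0,1)$, then for all $s\ge1$ and $r\ge0$,*

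$$K_n\sim_{\rm a.s.}\Gamma(1-\alpha)\,n^\alpha\ell(n),\qquad K_{n,s}\sim_{\rm a.s.}\frac{\alpha\Gamma(s-\alpha)}{s!}\,n^\alpha\ell(n),$$

$$M_{n,r}\sim_{\rm a.s.}\mathbf E[M_{n,r}]\sim\frac{\alpha\Gamma(r+1-\alpha)}{r!}\,n^{\alpha-1}\ell(n).$$

*Hence, if $\hat\alpha\to\alpha$ almost surely, as is the case for $\hat\alpha=K_{n,1}/K_n$, then*

$$(r-\hat\alpha)\frac{K_{n,r}}n\sim_{\rm a.s.}M_{n,r}\quad(r\ge1),\qquad\frac{\hat\alpha\,\Gamma(r+1-\hat\alpha)}{r!\,\Gamma(1-\hat\alpha)}\frac{K_n}n\sim_{\rm a.s.}M_{n,r}\quad(r\ge0).$$

## 5. Summary

We derived the additive and multiplicative concentration of all rare probabilities from the single bound (2). The Cauchy-Schwarz inequality handled the dependence between the counts, with no need for monotonicity. Heavy tails were needed only to ensure that the symbols with probability in $[1/(2m),1/m)$ are at least a fixed fraction as numerous as the more probable ones. The same property gave the strong consistency of the Good-Turing estimator.

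## Appendix A. Preliminaries

### A.1. Decoupling the Counts

We prove (1) for one observation, and extend it by the usual tensorization argument.

**Lemma 10 (Decoupling)** *Inequality (1) holds for all $n\ge0$ and all functions $f_j:\{0,1,\dots\}\to(0,\infty)$, all but finitely many of which are identically $1$.*

**Proof** Let $a_j>0$, with all but finitely many equal to $1$, and put $x_j:=p_j(a_j^2-1)>-1$. Since $a_j=(a_j\vee1)(a_j\wedge1)$, the Cauchy-Schwarz inequality gives

$$\begin{aligned}\Big(\sum_jp_ja_j\Big)^2&\le\Big(\sum_jp_j(a_j\vee1)^2\Big)\Big(\sum_jp_j(a_j\wedge1)^2\Big)\\&=\Big(1+\sum_{x_j>0}x_j\Big)\Big(1+\sum_{x_j<0}x_j\Big)\le\prod_j(1+x_j).\end{aligned}\tag{5}$$

The last step applies to each of the two positive factors the bound $1+\sum x_j\le\prod(1+x_j)$, valid for numbers $x_j>-1$ of a common sign.

We now use induction on $n$. For $n=0$, (1) is an equality. For $n\ge1$, define

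$$g_j(c):=\big((1-p_j)f_j(c)^2+p_jf_j(c+1)^2\big)^{1/2}.$$

Condition on the first $n-1$ draws, and write $c_j=C_{n-1,j}$. If $X_n=j$, the product in (1) is multiplied by $a_j:=f_j(c_j+1)/f_j(c_j)$. So, by (5),

$$\mathbf E\Big[\prod_jf_j(C_{n,j})\,\Big|\,X_1,\dots,X_{n-1}\Big]=\Big(\sum_jp_ja_j\Big)\prod_jf_j(c_j)\le\prod_jg_j(c_j).$$

Take expectations and apply the induction hypothesis to the $g_j$. Since $\mathbf E[g_j(C_{n-1,j})^2]=\mathbf E[f_j(C_{n,j})^2]$, this proves (1). ■

### A.2. The Exponential Moment Method

The next proof is the standard Bernstein computation, used for the missing mass by Ben-Hamou et al. (2017) and Skorski (2020). Lemma 10 takes the place of independence.

**Lemma 11** *Let $A$ be a set of integers and $q_j:=\mathbb P\{C_{n,j}\in A\}$. Let $S=\sum_jw_j\mathbf 1\{C_{n,j}\in A\}$ have finite mean, where $w_j\ge0$. If $\sum_jq_jw_j^2e^{w_j/2}\le v<\infty$, then for all $u>0$,*

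$$\mathbb P\{|S-\mathbf E[S]|>u\}\le2\exp\left(-\frac{u^2}{4v+8u}\right).$$

**Proof** If $Z$ is Bernoulli with mean $q$, then for all real $s$,

$$\mathbf E\big[e^{s(Z-q)}\big]=e^{-sq}\big(1+q(e^s-1)\big)\le\exp\big(q(e^s-1-s)\big)\le\exp\big(\tfrac12qs^2e^{|s|}\big).$$

Let $|t|\le1/4$. Apply Lemma 10 with $f_j(c)=\exp\big(tw_j(\mathbf 1\{c\in A\}-q_j)\big)$ for $j\le J$ and $f_j=1$ otherwise, and bound each factor by the display with $s=2tw_j$. Letting $J\to\infty$, Fatou's lemma gives

$$\mathbf E\big[e^{t(S-\mathbf E[S])}\big]\le\exp\Big(t^2\sum_jq_jw_j^2e^{2|t|w_j}\Big)\le e^{vt^2}.$$

Choose $t=u/(2v+4u)$, so that $t\le1/4$ and $vt\le u/2$. Markov's inequality, used with $t$ and with $-t$, bounds each tail by $e^{vt^2-tu}\le e^{-tu/2}$. ■

## Appendix B. Proofs

### B.1. Proofs of Section 2

**Proof [Lemma 3]** Under regular variation, $N(2t)/N(t)\to2^\alpha\ge1+\alpha\log2>1+\alpha/2$. Under dyadic growth, for $t_0$ large enough we have $N(t_0)\ge1$ and $N(2^kt_0)\ge(1+\kappa)^k$ for all $k\ge 0$. Since $N$ is monotone, any $0<\gamma<\log_2(1+\kappa)$ will do. ■

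**Proof [Lemma 4]** There are $N(2m)-N(m)$ symbols with $1/(2m)\le p_j<1/m$. Each has $np_j\ge(r+1)/2$, and so $\binom nrp_j^r\ge2^{-r}$. This is trivial for $r=0$, and otherwise follows from $\binom nr\ge(n/r)^r$. Also $(1-1/m)^m\ge1/4$ for $m\ge2$. Each such symbol therefore contributes to $\mu$ the amount

$$mp_j\binom nrp_j^r(1-p_j)^{n-r}\ge\frac12\cdot2^{-r}\Big(1-\frac1m\Big)^{m(r+1)}\ge8^{-(r+1)}.\qquad■$$

### B.2. Proofs of Section 3

**Proof [Theorem 5]** We use Lemma 11 with $A=\{r\}$ and $w_j=mp_j$, so that $S=mM_{n,r}$ and $\mathbf E[S]=\sum_jq_jw_j=\mu$.

If $w_j<1$, then $q_jw_j^2e^{w_j/2}\le2q_jw_j$. These terms sum to at most $2\mu$.

There are $N(m)$ remaining symbols. For these, let $z=r/(r+1)$, which satisfies $z^r\ge1/e$. Then

$$q_j/e\le z^rq_j\le\mathbf E\big[z^{C_{n,j}}\big]=\Big(1-\frac{p_j}{r+1}\Big)^n\le e^{-w_j}.$$

Hence $q_jw_j^2e^{w_j/2}\le w_j^2e^{1-w_j/2}\le16/e<6$, the maximum being at $w_j=4$.

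We may thus take $v=2\mu+6N(m)$, which gives (2). For (3), we may assume $\epsilon\le1$, since $M_{n,r}\in[0,1]$. Set $u=m\epsilon$ in (2), and note that $\mu$, $N(m)$ and $u$ are each at most $m$. ■

**Proof [Theorem 6]** Assume dyadic growth with margin $\kappa$, and let $c:=\kappa\,8^{-(r+1)}$. By Lemma 4, $\mu\ge cN(m)>0$ for all large $n$. Since $c\le1/2$, for these $n$ and all $\delta>0$ we have

$$\mu+3N(m)+\delta\mu\le\Big(1+\frac3c+\delta\Big)\mu\le\frac4c\,(1\vee\delta)\,\mu.$$

Setting $u=\delta\mu$ in (2) now gives

$$\mathbb P\left\{\left|\frac{M_{n,r}}{\mathbf E[M_{n,r}]}-1\right|>\delta\right\}\le2\exp\Big(-\frac c{32}(\delta\wedge\delta^2)\,\mu\Big)\le2\exp\Big(-\frac{c^2}{32}(\delta\wedge\delta^2)\,N(m)\Big).$$

This is the claim under dyadic growth.

Under regular variation, Lemma 3 lets us take $\kappa=\alpha/2$. Moreover $N(m)\sim(r+1)^{-\alpha}n^\alpha\ell(n)$, so $N(m)\ge n^\alpha\ell(n)/(2(r+1))$ for all large $n$. This proves (4) with $b_r=c^2/(64(r+1))$, a constant that we have not tried to optimize. ■

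**Proof [Proposition 7]** By Lemma 3, $N(m)\ge m^\gamma$ for large $n$. For each fixed $\delta>0$, the bound of Theorem 6 is therefore summable in $n$, and the Borel-Cantelli lemma applies. ■

### B.3. Proofs of Section 4

**Proof [Proposition 8]** Let $K$ be $K_n$ or $K_{n,s}$ with $s\ge1$. When $\mathbf E[K]>0$, Lemma 11 with $w_j=1$ and $v=2\mathbf E[K]$ gives

$$\mathbb P\left\{\left|\frac K{\mathbf E[K]}-1\right|>\delta\right\}\le2\exp\left(-\frac{\delta^2\,\mathbf E[K]}{8(1+\delta)}\right).\tag{6}$$

Next we bound the bias. Summing the binomial identity

$$(r+1)(1-p_j)\,\mathbb P\{C_{n,j}=r+1\}=(n-r)\,p_j\,\mathbb P\{C_{n,j}=r\}$$

over $j$ and dividing by $r+1$, we get

$$\mathbf E[K_{n,r+1}]-\mu=\mathbf E[M_{n,r+1}]-\frac r{r+1}\mathbf E[M_{n,r}]\in[-1,1].\tag{7}$$

By Lemmas 3 and 4, $\mu$ grows at least like a positive power of $n$. So (6) is summable for $K=K_{n,r+1}$. The Borel-Cantelli lemma, (7) and Proposition 7 then give

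$$mG_{n,r}=K_{n,r+1}\sim_{\rm a.s.}\mathbf E[K_{n,r+1}]\sim\mu\sim_{\rm a.s.}mM_{n,r}.\qquad■$$

**Proof [Proposition 9]** For $1\le s\le n$, the binomial tail is

$$\mathbb P\{C_{n,j}\ge s\}=\int_0^{p_j}s\binom nsy^{s-1}(1-y)^{n-s}\,\mathrm dy.$$

Summing over $j$ and substituting $y=x/n$ gives

$$\frac1{N(n)}\sum_j\mathbb P\{C_{n,j}\ge s\}=\frac s{n^s}\binom ns\int_0^n\frac{N(n/x)}{N(n)}\,x^{s-1}\Big(1-\frac xn\Big)^{n-s}\mathrm dx.\tag{8}$$

The integrand tends pointwise to $x^{s-\alpha-1}e^{-x}$. To dominate it, fix $\beta\in(\alpha,1)$. For large $t$ we have $N(2t)\le2^\beta N(t)$. Iterating this and using monotonicity gives $N(n/x)/N(n)\le1\vee(2/x)^\beta$ for all large $n$ and all $x>0$. Also $(1-x/n)^{n-s}\le e^{-x/2}$ on $[0,n]$ once $n\ge2s$. By dominated convergence, (8) tends to $\Gamma(s-\alpha)/(s-1)!$.

The case $s=1$, and the difference between the cases $s$ and $s+1$, give

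$$\mathbf E[K_n]\sim\Gamma(1-\alpha)N(n),\qquad\mathbf E[K_{n,s}]\sim\frac{\alpha\Gamma(s-\alpha)}{s!}N(n).$$

The expression for $\mathbf E[M_{n,r}]$ follows from (7). The almost sure versions follow from (6) with the Borel-Cantelli lemma, and from Proposition 7. The claims about the estimators follow by substitution, using the continuity of $\Gamma$ and the identity $\Gamma(r+1-\alpha)=(r-\alpha)\Gamma(r-\alpha)$. ■
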